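# Mismatched Zeroing Neural Networks: Constant Exponents Certify No Elementwise Fixed-Time Law in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terminal zeroing neural networks settle in fixed time because the exponent of an elementwise power law changes with the size of the error. If the mass matrix is implemented inexactly, the error for constant problem data obeys $\dot e=-B\phi(e)$. We ask whether global stability for every constant exponent implies stability when the exponent varies. One explicit family of $3\times3$ matrices is globally stable for all constant exponents, yet every monotone odd fixed-time law fails on a member of the family, from an open set of initial errors. Among odd increasing homeomorphisms, the implication holds in all dimensions only for single powers. Dimension three is sharp: in the plane, the implication holds for double-power laws whose exponents differ by at most one. The faster two-phase law, however, can oscillate in the plane although all exponents between its two values are stable.

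## 1. Introduction

Zeroing neural networks (ZNNs) solve equations online by imposing chosen dynamics on the residual [2]. An elementwise power below one gives finite-time settling [3], and a second power above one makes the settling time bounded [4]. The two powers can be added or merged into a state-dependent exponent [5,6]. Sun, Li and Wang [1] describe such terminal ZNNs (TZNNs) as error recurrence systems (ERSs). They show that, with matched gains, a two-phase exponent settles faster than the sum of two powers.

These analyses are scalar, since an exact mass matrix decouples the errors. An inexact one couples them through a matrix $B$. Diagonal stability of $B$ then guarantees convergence [7], but it is only sufficient. Bi-limit homogeneity [8] reduces the behavior near zero and near infinity to the two extreme exponents, but its fixed-time theorem assumes global stability of the full system. It is natural to try to verify that assumption by checking the intermediate exponents as well, or even all exponents.

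This is an analogue of the Aizerman and Kalman problems, with the exponent frozen instead of the gain. Counterexamples to tests based on linear systems are known for Lur'e systems [9], piecewise linear systems [10] and linear-threshold networks [11]. Here the nonlinearity is prescribed, and a counterexample must be globally stable for a continuum of nonlinear laws. Exact criteria exist for certain planar power-law systems [12,13], but we know of no earlier treatment of the frozen-exponent question.

In this paper, the question is answered for constant data without additive disturbance. Theorem 1 shows that the test fails in dimension three for every monotone odd fixed-time law. Theorems 2 and 3 separate the double-power and two-phase laws in the plane. Theorem 4 shows that every odd increasing homeomorphism other than a single power fails in some dimension. Section 5 considers signum compensation.

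## 2. TZNNs with a mismatched mass matrix

The quadratic program in [1] reduces to $M(t)z=u(t)$ with $M$ invertible. Put $e=Mz-u$, and let $-\phi$ be the sum of the rectifying and compensating actions, applied elementwise. If $\hat M$ is implemented in place of $M$ in front of $\dot z$, then
$$\hat M\dot z=-\dot Mz+\dot u-\phi(e).$$
For constant data this gives the ERS
$$\dot e=-B\phi(e),\qquad B=M\hat M^{-1}\in\mathbb R^{n\times n}.\tag{1}$$
Every invertible $B$ arises in this way.

A *law* is an odd nondecreasing function that is positive and continuous on $(0,\infty)$. If it jumps at zero, solutions are understood in Filippov's sense, so $\phi(0)$ ranges over $[-\phi(0+),\phi(0+)]$. A *fixed-time law* satisfies $\int_0^\infty dx/\phi(x)<\infty$.

We say that $B$ *tolerates* $\phi$ if the origin of (1) is globally asymptotically stable (GAS). It tolerates the exponent $\gamma$ if it tolerates $\mathrm{sig}^\gamma(x)=|x|^\gamma\,\mathrm{sgn}\,x$.

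**Frozen-Exponent Problem (FEP).** Given $\phi$ and $n$, does every $B$ that tolerates all exponents $\gamma>0$ tolerate $\phi$?

If $B=\mathrm{diag}(\alpha_i)\,A\,\mathrm{diag}(\beta_i)$ with $\alpha_i,\beta_i>0$, the variables $x_i=e_i/\alpha_i$ satisfy
$$\dot x=-Ap,\qquad p_i=\phi_i(x_i):=\beta_i\phi(\alpha_ix_i).\tag{2}$$

Differential inequalities are meant almost everywhere. Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. Hence a maximum or minimum may be differentiated through any active member, and $\mathrm{sgn}\,0$ may be given any value in $[-1,1]$ when differentiating an absolute value.

We use the following case of [8, Propositions 2.16 and 2.18, Corollary 2.24].

**(H)** Let $\phi$ be a law asymptotic to positive multiples of $x^{\gamma_1}$ at $0+$ and $x^{\gamma_2}$ at $\infty$, where $0<\gamma_1<1<\gamma_2$. If $B$ tolerates $\gamma_1$ and $\gamma_2$, then the origin of (1) is locally asymptotically stable and all solutions are bounded. If $B$ also tolerates $\phi$, then (1) is fixed-time stable.

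Two technical lemmas are needed. The first adapts the gain hierarchies of Fisher–Fuller [14] and Utkin [15].

**Lemma 1.** Let $N$ be invertible with unit diagonal, and put $U=NA$. Suppose that positive weights satisfy $w_jU_{jj}-\sum_{i\ne j}w_i|U_{ij}|\ge1$ for all $j$. Let $I$ index the rows of $N$ having a nonzero off-diagonal entry, and take
$$C\ge\max\Big\{1,\ \max_i\sum_{j\ne i}|N_{ij}|,\ 4\sum_{i\in I}w_iU_{ii}\Big\}.$$
Let $\gamma\ge0$ and $p_i=c_i\,\mathrm{sig}^\gamma(x_i)$ with $c_i>0$. If $c_j\ge C^{1+\gamma}c_i$ whenever $i\ne j$ and $N_{ij}\ne0$, then $\dot x=-Ap$ is GAS.

**Proof.** Put $y=Nx$ and $V=\sum w_i|y_i|$. From $\dot y=-Up$,
$$\dot V\le-\|p\|_1+2\sum_{i:\,y_ip_i<0}w_iU_{ii}|p_i|.$$
If $y_ip_i<0$, then $|y_i-x_i|>|x_i|$. Thus $i\in I$, and $|x_i|<C|x_j|$ for some $j\ne i$ with $N_{ij}\ne0$. This gives $|p_i|\le(c_i/c_j)C^\gamma|p_j|\le\|p\|_1/C$. Hence $\dot V\le-\|p\|_1/2$. ∎

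Suitable weights exist whenever $U$ has positive diagonal and is triangular after reordering the indices. The second lemma is a form of Ważewski's principle [16] that does not need uniqueness of solutions.

**Lemma 2.** Let $f,W,D$ be continuous, with $f(0)=0$ and $W(0)<1$. Suppose that $\mathcal N=\{W\le1,\ D\le1\}$ contains a path from $0$ to $\{W=1\}$. Along every solution of $\dot x=f(x)$, suppose that

- $W$ strictly increases near each time at which $x\in\mathcal N$ and $W=1$;
- $D$ strictly decreases near each time at which $x\in\mathcal N$ and $D=1$.

Then the origin is not GAS.

**Proof.** Suppose it is GAS. By Kurzweil's converse theorem [18], the solutions starting on the path are uniformly bounded, and they all satisfy $W(x(T))<1$ for some common $T$. They form a connected subset of $C([0,T])$, by the Hukuhara–Kneser theorem and upper semicontinuous dependence on the initial point [17].

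Each remains in $\mathcal N$ until it first reaches $W=1$. If that happens, $W$ exceeds $1$ immediately afterwards. The conditions $\max_tW<1$ and $\max_tW>1$ therefore split this connected set into two nonempty open parts, a contradiction. ∎

## 3. ERS analysis using power laws

### 3.1. Fixed-time laws in dimension three

Put $\epsilon=1/24$ and, for $\lambda\ge1$,
$$B_\lambda=\mathrm{diag}\Big(\epsilon\lambda,\frac{\epsilon^2}{\lambda},1\Big)\begin{pmatrix}1&-2&2\\-1&1&0\\0&-1&1\end{pmatrix}\mathrm{diag}\Big(\frac\epsilon\lambda,\epsilon^2\lambda,1\Big).$$
These matrices are diagonally similar. Changing $\lambda$ amounts to changing the units of the three equations.

**Theorem 1.**

i) Every $B_\lambda$ tolerates every exponent $\gamma\ge0$.

ii) Let $\phi$ be any fixed-time law. For all sufficiently large $\lambda$, every solution of (1) with $B=B_\lambda$ that starts sufficiently far out in the positive orthant stays bounded away from the origin.

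**Proof.** System (2) reads
$$\dot x_1=-p_1+2p_2-2p_3,\qquad \dot x_2=p_1-p_2,\qquad \dot x_3=p_2-p_3,$$
where $\phi_1(x)=(\epsilon/\lambda)\phi(\epsilon\lambda x)$, $\phi_2(x)=\epsilon^2\lambda\,\phi(\epsilon^2x/\lambda)$ and $\phi_3=\phi$.

i) For a single power,
$$c_1=\epsilon^{1+\gamma}\lambda^{\gamma-1},\qquad c_2=\epsilon^{2+2\gamma}\lambda^{1-\gamma},\qquad c_3=1.$$
If $\gamma\le1$, take $y=(x_1-2x_3,\,x_2,\,x_3)$. Then $\dot y=(-p_1,\,p_1-p_2,\,p_2-p_3)$ and $c_3\ge24^{1+\gamma}c_1$. Lemma 1 applies with $w=(3,2,1)$ and $C=24$.

If $\gamma\ge1$, take $y=(x_1,\,x_1+x_2-2x_3,\,x_3)$. Then $\dot y_2=-p_2$ and $c_1,c_3\ge24^{1+\gamma}c_2$. Lemma 1 applies with $w=(1,6,3)$ and $C=24$.

ii) Monotonicity gives $x/(2\phi(x))\le\int_{x/2}^xdt/\phi(t)$. Hence $\phi(x)/x\to\infty$ at both $0+$ and $\infty$. For any fixed $R>0$ and all large $\lambda$, it follows that
$$\min\{\phi_1(R/6),\ \phi_2(R/6)\}\ge2\phi(3R).\tag{3}$$

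In the octant $\mathcal O=\{x_1>0,\ x_2<0,\ x_3>0\}$, each of $x_1,-x_2,x_3$ decreases. A solution starting outside $\pm\mathcal O$ therefore stays outside. This is the usual sign invariance of cyclic feedback systems [19].

Put $\xi=x_1+x_2$, $\zeta=x_1+2x_2$ and $\eta=\xi-x_3$. Then
$$\dot\xi=p_2-2p_3,\qquad\dot\zeta=p_1-2p_3,\qquad\dot\eta=-p_3.$$
Define
$$h=\min\{3\xi,2\zeta\},\qquad W(x)=\max\{h(x),\,h(-x),\,|\eta|\}.$$
We show that $\dot W\ge0$ when $x\notin\pm\mathcal O$ and $R<W<2R$.

If $x_2\ge0$, then $\zeta\ge\xi$, and so $\xi\le W/2$. If $x_2<0<x_3$, then $x_1\le0$, and so $\xi<0$. Thus $x_3>0$ implies both $\eta<W/2$ and $x_3=\xi-\eta\le3W/2$. By odd symmetry, $|p_3|\le\phi(3R)$ in all cases. Up to the same symmetry, there are three possibilities.

- If $W=h=3\xi$, then $x_2\ge x_1$ and $x_2\ge W/6$. By (3), $\dot\xi\ge0$.
- If $W=h=2\zeta$, then $x_1\ge x_2$ and $x_1\ge W/6$. By (3), $\dot\zeta\ge0$.
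- If $W=\eta$, then $x_3\le0$. When $x_3<0$, we have $\dot\eta>0$. When $x_3=0$, the equality $\xi=W$ forces $x_2<0$. At almost every such time $\dot x_3=0$, so $\dot\eta=-p_2>0$.

Consequently $W(x(0))\ge2R$ implies $W(x(t))\ge2R$ throughout. Since $W$ is continuous, homogeneous of degree one, and positive on the closed positive orthant except at zero, the claim follows. ∎

Adding an identity block gives a negative answer to the FEP for every $n\ge3$. For laws covered by (H), the origin is locally attractive and all solutions are bounded, so neither homogeneous approximation detects the failure.

The first two channels sample $\phi$ at very large and very small arguments. A single power leaves at least one of them weak. Fixed-time settling makes both strong, and their mutual positive feedback then prevents convergence.

### 3.2. Double power-rate laws in the plane

Write $\Phi(x)=\int_0^x\phi$. The essential planar case is
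$$\dot x=a\phi(x)-b\phi(y),\qquad\dot y=c\phi(x)-d\phi(y),\tag{4}$$
with $a,b,c,d>0$ and $\tau=\sqrt{ad/(bc)}<1$. For the laws used below, solutions are unique away from the origin. Indeed, the field is locally Lipschitz off the axes and crosses them transversally, so near an axis the transverse coordinate can serve as time.

Define an odd increasing map $T$ by $b\Phi(T(Y))=c\Phi(Y)$, and put
$$m(Y)=\frac{\phi(T(Y))}{\phi(Y)},\qquad k(Y)=\frac{d\,m(Y)}{c\tau}.$$

**Lemma 3.** Let $\phi$ be a finite positive combination of signed powers with positive exponents, and extend $m,k$ continuously to zero. If $k>1$ everywhere, then (4) is GAS. For $\phi=\mathrm{sig}^\gamma$, it is GAS if and only if $k>1$, that is,
$$d/a>(b/c)^{(\gamma-1)/(\gamma+1)}.\tag{5}$$

We claim no priority for the single-power case; compare [12].

**Proof.** Put $X=x$, $y=T(Y)$, $p=\phi(X)$ and $q=\phi(Y)$. Since $T'=c/(bm)$, dividing the field by $bm$ gives
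$$f_k=(\tau p/k-q,\ \ p-\tau kq).$$

First consider $f_1$. Monotonicity of $\phi$ gives $Xq+Yp\le Xp+Yq$, so
$$X\dot Y-Y\dot X\ge(1-\tau)(Xp+Yq).$$
Its nonzero orbits therefore rotate counterclockwise, with $d\log r/d\theta$ bounded in polar coordinates. They are closed, because exchanging $X$ and $Y$ reverses time.

Let $E$ be the maximum of $|X|$ on the $f_1$-orbit through a point. Then $E$ is comparable to the Euclidean norm and strictly increases outward across these nested orbits. On $q=\tau p$ we have $\dot X=0$ and $\dot Y=(1-\tau^2)p$. Every such point is thus a strict local maximum of $|X|$, and there is just one on each half-orbit. Hence $E=|X|$ on this curve.

Now let $k>1$. With $w=q/p$,
$$\det(f_1,f_k)=\frac{\tau(k-1)}k\,p^2\big[1-\tau(k+1)w+kw^2\big].$$
The bracket equals both
$$(1-\tau w)(1-\tau kw)+k(1-\tau^2)w^2\quad\text{and}\quad(w-\tau)(kw-\tau)+1-\tau^2.$$
So $f_k$ crosses the closed orbits strictly inward when $w\le1/(\tau k)$ or $w\ge\tau$. The same holds when $p=0$.

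On $S=\{1/(\tau k)\le w\le\tau\}$, we have $|Y|\le|X|$, and $|X|$ strictly decreases. Set $\tilde E=|X|$ on $S$ and $\tilde E=E$ elsewhere. We check that $\tilde E$ strictly decreases through every instant of a nonzero solution.

Outside $S$ this was just shown. At a point of $S$ with $w=\tau$, the functions $E$ and $|X|$ agree and both decrease. At a point of $S$ with $w<\tau$, the solution remains in $S$ for a short time, since on the boundary $w=1/(\tau k)$ we have $\dot Y=0$ while $|X|$ decreases. Just before that instant, $\tilde E\ge|X|$ was larger.

Thus the origin is stable, solutions are bounded, and there is no periodic orbit. The Poincaré–Bendixson theorem [16] gives GAS.

For a single power, $m=(c/b)^{\gamma/(1+\gamma)}$, so $k>1$ is equivalent to (5). If $k=1$, the orbits are closed. If $k<1$, exchanging coordinates and reversing time gives $f_{1/k}$, so the origin repels. ∎

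**Theorem 2.** Let $\phi(x)=\rho x+\kappa_1\mathrm{sig}^{\gamma_1}(x)+\kappa_2\mathrm{sig}^{\gamma_2}(x)$, where $\rho\ge0$, $\kappa_1,\kappa_2>0$ and
$$0<\gamma_1<1<\gamma_2\le1+\gamma_1.$$
If $B\in\mathbb R^{2\times2}$ tolerates every exponent in $[\gamma_1,\gamma_2]$, then (1) is fixed-time stable.

**Proof.** By (H), it suffices to prove GAS. The exponent $1$ gives $\det B>0$ and $\mathrm{tr}\,B>0$.

If both diagonal entries are positive, there is a positive diagonal $P$ with $PB+B^TP\succ0$, and $\sum P_{ii}\Phi(e_i)$ is a strict Lyapunov function [7]. Otherwise, a permutation and a sign change give (4) with $a\ge0$. If $a=0$, the function $c\Phi(x)+b\Phi(y)$ has derivative $-bd\,\phi(y)^2$, and the invariance principle applies.

Suppose $a>0$. For $x>0$, average over the exponents $\gamma_1,1,\gamma_2$ with weights proportional to the corresponding terms of $\phi(x)$. The logarithmic derivative of $\psi=\phi\circ\Phi^{-1}$ at $s=\Phi(x)$ is
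$$\frac{d\log\psi}{d\log s}=\frac{\phi'\Phi}{\phi^2}=\bar\gamma\cdot\overline{(1+\gamma)^{-1}}.$$
Jensen's inequality and the chord bound for the convex function $(1+\gamma)^{-1}$ give
$$\frac{\gamma_1}{1+\gamma_1}\le\frac{\phi'\Phi}{\phi^2}\le\frac{\bar\gamma(1+\gamma_1+\gamma_2-\bar\gamma)}{(1+\gamma_1)(1+\gamma_2)}\le\frac{\gamma_2}{1+\gamma_2}.$$
The last step uses $\gamma_2\le1+\gamma_1$, which makes the numerator increasing for $\bar\gamma\le\gamma_2$.

Since $m(Y)=\psi(cs/b)/\psi(s)$ with $s=\Phi(Y)$, the function $k$ lies between its constant values for the exponents $\gamma_1$ and $\gamma_2$. Both exceed $1$ by Lemma 3, and the same lemma gives GAS. ∎

In particular, dimension three in Theorem 1 cannot be lowered.

## 4. ERS analysis using power-exponential laws

### 4.1. Two-phase laws in the plane

Without its linear term, the two-phase law of [1] is
$$\phi(x)=\kappa\max\{|x/e^*|^{\gamma_1},\,|x/e^*|^{\gamma_2}\}\,\mathrm{sgn}\,x.\tag{6}$$

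**Theorem 3.** For every $0<\gamma_1<1<\gamma_2$, there is a $B\in\mathbb R^{2\times2}$ that tolerates all exponents in $(0,\gamma_2]$, while (1) with (6) has a nonconstant periodic solution for every $\kappa,e^*>0$.

**Proof.** Rescale so that $\kappa=e^*=1$. In (4), fix $b>c$ and take $(a,d)=\delta(1,d_0)$. For $\delta=0$, the level curves of $H=c\Phi(x)+b\Phi(y)$ are closed orbits. For small $\delta$, integrating $\dot H=ac\,\phi(x)^2-bd\,\phi(y)^2$ over one turn gives the Pontryagin–Melnikov increment
$$4\delta(J_x-d_0J_y)+o(\delta).\tag{7}$$
Here $J_x=\int\phi(x)|dy|$ and $J_y=\int\phi(y)|dx|$ are taken over the first-quadrant arc of the level curve.

Put $N=1+\gamma_2$. Let $\Delta(x)=\int_x^1(t^{\gamma_1}-t^{\gamma_2})\,dt$ on $[0,1]$, and let $\Delta=0$ beyond. The arc has equation
$$c\big(x^N-N\Delta(x)\big)+b\big(y^N-N\Delta(y)\big)=\Lambda.$$
Define $X_0,Y_0$ by $cX_0^N=bY_0^N=\Lambda$, and let $\Lambda\to\infty$. For the single power $\gamma_2$, the two integrals would be $C_0X_0^{\gamma_2}Y_0$ and $C_0Y_0^{\gamma_2}X_0$, with the same constant $C_0>0$.

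Only the strips $y<1$ and $x<1$ change $J_x$. In the first, $x^N$ is increased by $Nb\Delta(y)/c$. This adds
$$(1+o(1))\frac{\gamma_2b}{cX_0}\int_0^1\Delta.$$
In the second, the integrand is at most $1$ and the arc has height $O(Y_0^{-\gamma_2})=o(1/X_0)$. Treating $J_y$ in the same way, we obtain, for a constant $C_1>0$,
$$\frac{J_x}{J_y}=\Big(\frac bc\Big)^{\frac{\gamma_2-1}{\gamma_2+1}}\,\frac{1+(C_1+o(1))\,b/(\Lambda Y_0)}{1+(C_1+o(1))\,c/(\Lambda X_0)}.$$
The last fraction exceeds $1$ for large $\Lambda$, because $(b/Y_0)/(c/X_0)=(b/c)^{1+1/N}>1$.

Fix such a $\Lambda$, and choose $d_0$ strictly between $(b/c)^{(\gamma_2-1)/(\gamma_2+1)}$ and $J_x/J_y$. For small $\delta$, we have $\tau<1$, and (5) holds for all $\gamma\in(0,\gamma_2]$.

By (7), an orbit returns to the positive $x$-axis farther out than it started. This turn and the intervening transversal segment separate its future from the origin. The orbit is bounded by (H), so Poincaré–Bendixson gives a periodic orbit. ∎

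For example, take $\gamma_1=1/2$ and $\gamma_2=3/2$. A single mismatch leaves the double-power network fixed-time stable for all gains and makes the two-phase network oscillate for all gains. The speed advantage in [1, Corollary 1] therefore has a cost in robustness.

### 4.2. Arbitrary state-dependent exponents

After normalizing $\phi(1)=1$, any law can be written as $\mathrm{sig}^{\gamma(x)}(x)$. The next result applies even if the exponent varies only slightly, on a bounded interval.

**Theorem 4.** Let $\phi$ be an odd increasing homeomorphism of $\mathbb R$. The FEP has a positive answer in every dimension if and only if $\phi=\kappa\,\mathrm{sig}^\gamma$ for some $\kappa,\gamma>0$.

The proof divides according to whether $g=\phi^{-1}$ is a *mixture of powers*, meaning that $g(p)=\int_{(0,\infty)}p^s\,dm(s)$ for $p>0$, with $m$ a positive measure.

**Lemma 4.** If $g$ is a mixture of powers and $m$ is not a point mass, then some $3\times3$ matrix tolerates every exponent but does not tolerate $\phi$.

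**Proof.** Choose $s_*$ with positive mass strictly on each side. Then $g(p)/p^{s_*}\to\infty$ at both $0+$ and $\infty$. With $\gamma_*=1/s_*$, it follows that $\phi(x)/x^{\gamma_*}\to0$ at both ends. Consider
$$\dot x_1=-p_1-p_2-p_3,\qquad\dot x_2=-p_2-p_3,\qquad\dot x_3=2p_1+2p_2+p_3,$$
where, for $\lambda,\mu\ge1$,
$$\phi_1(x)=C\lambda^{-\gamma_*}\phi(C\lambda x),\qquad\phi_2(x)=C^2\mu^{\gamma_*}\phi(C^2x/\mu),\qquad\phi_3=\phi.$$

For an exponent $\gamma\ge\gamma_*$, we have $c_1\ge C^{1+\gamma}c_3$. The coordinates $y=(x_1,x_2,x_3+2x_1)$ give $\dot y_3=-p_3$.

For $\gamma\le\gamma_*$, we have $c_2\ge C^{1+\gamma}\max\{c_1,c_3\}$. The coordinates $y=(x_1-x_2,x_2,x_3+2x_2)$ give $\dot y=(-p_1,-p_2-p_3,2p_1-p_3)$.

Both systems are triangular after reordering. By Lemma 1, one sufficiently large $C$ gives GAS for all $\gamma,\lambda,\mu$.

For the law $\phi$, choose $\lambda$ and then $\mu$ so that $\phi_3(1)>4\phi_1(3)$ and $\phi_1(1)>\phi_2(11)$. Put
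$$W=\max\{|x_3|,\ |x_1+x_3|/2\},\qquad D=|x_2-2x_1-x_3|/6.$$
On $\{W\le1,D\le1\}$, we have $|x_1|\le3$ and $|x_2|\le11$.

- On $x_3=1$, the derivative $2p_1+2p_2+p_3$ is positive.
- On $x_1+x_3=2$, we have $x_1\ge1$, so the derivative $p_1+p_2$ is positive.
- On $x_2-2x_1-x_3=6$, we have $x_2\ge1$, so the derivative $-p_2$ is negative.

Odd symmetry and Lemma 2 finish the proof. ∎

**Lemma 5.** If $g$ is not a mixture of powers, there are disjoint nonempty finite sets $J_\pm$, numbers $a_j,\lambda_j>0$, and $\mu>1$ with the following properties. Writing
$$P_\pm(s)=\sum_{J_\pm}a_j\lambda_j^s,\qquad Q_\pm(p)=\sum_{J_\pm}a_jg(\lambda_jp),\qquad Q=Q_+-Q_-,$$
we have
$$P_+(s)\ge\mu^{1+s}P_-(s)\quad(s>0),\qquad\max_{[0,1]}Q<-Q(1).\tag{8}$$

**Proof.** Consider all finite sums $Q(p)=\sum a_jg(\lambda_jp)$ with real coefficients such that $\sum a_j\lambda_j^s\ge0$ for every real $s$. The functions $t\mapsto Q(1)+Q(t)$ form a convex cone in $C[0,1]$.

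Suppose that the cone contains no strictly negative function. By Hahn–Banach, some probability measure $\nu$ on $[0,1]$ is nonnegative on it. Put
$$G(p)=g(p)+\int g(tp)\,d\nu(t).$$
Using the coefficients of $(\sum b_i\lambda_i^s)^2$ gives $\sum b_ib_jG(\lambda_i\lambda_j)\ge0$. The Bernstein–Widder theorem [20] states that a continuous function with this property has the form $G(p)=\int_{\mathbb R}p^s\,dm_0(s)$, with $m_0\ge0$. Since $G(0+)=0$, the measure is carried by $(0,\infty)$.

Define
$$\tilde g(p)=\int\frac{p^s}{1+\int t^s\,d\nu(t)}\,dm_0(s).$$
The difference $v=g-\tilde g$ is continuous on $[0,\infty)$, vanishes at zero, and satisfies $v(p)=-\int v(tp)\,d\nu(t)$.

If $v\not\equiv0$ on some $[0,p_1]$, let $p_0$ be the least point there at which $|v|$ is maximal. The identity at $p_0$ forces $\nu$ to be the point mass at $1$, and then $2v=0$. Hence $g=\tilde g$, contrary to the hypothesis.

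The cone therefore contains a strictly negative function. Split its coefficients by sign. Both groups are nonempty, since $Q(1)<0$ and $\sum a_j\ge0$. Finally, multiply $a_j$ and $\lambda_j$ in the positive group by $\mu>1$. For $\mu$ close to $1$, both parts of (8) hold. ∎

**Proof of Theorem 4.** Single powers pass the test by definition. In view of Lemma 4, it remains to construct a counterexample from (8).

*Step 1: the network.* Take $n=|J_+|+|J_-|$ and $\phi_j(x)=\lambda_j^{-1}\phi(x/a_j)$. Thus $x_j=g_j(p_j)$, where $g_j(p)=a_jg(\lambda_jp)$. Let $\bar p_\pm$ be the average of the $p_j$ over $J_\pm$. For $0<\epsilon<1$ and $K>0$, define
$$\dot x_j=K(\bar p_\pm-p_j)+\frac{F_\pm}{|J_\pm|}\quad(j\in J_\pm),$$
$$F_+=(1-\epsilon)\bar p_+-\bar p_-,\qquad F_-=\bar p_+-\bar p_-.$$
This has the form (2). The rest of this step also applies with a single power in place of $\phi$. Put
$$\xi_\pm=\sum_{J_\pm}x_j,\qquad\ell=\xi_+-\xi_-,\qquad q_\pm=Q_\pm^{-1}(\xi_\pm),\qquad d=q_+-q_-,$$
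$$\omega_\pm=\max_{J_\pm}p_j-\min_{J_\pm}p_j,\qquad\omega=\omega_++\omega_-,\qquad D=\sum_\pm\sum_{J_\pm}|x_j-g_j(q_\pm)|.$$
The value $q_\pm$ lies between the extreme $p_j$ of its group, strictly so if $\omega_\pm>0$. Therefore, with errors of absolute value at most $\omega$,
$$\dot\xi_+=F_+\approx d-\epsilon q_+,\qquad\dot\xi_-=F_-\approx d,\qquad\dot\ell\approx-\epsilon q_+.\tag{9}$$

Within each group, the maps $g_j\circ Q_\pm^{-1}$ are increasing and sum to the identity. They are thus Lipschitz, and $\sum_{J_\pm}|\tfrac d{dt}g_j(q_\pm)|=|F_\pm|$. With $\sigma_j=\mathrm{sgn}(p_j-q_\pm)$,
$$\sum_{J_\pm}\sigma_j(\bar p_\pm-p_j)=-\frac1{|J_\pm|}\sum_{i<j}(\sigma_i-\sigma_j)(p_i-p_j)\le-\frac{2\omega_\pm}n.$$
It follows that
$$\dot D\le-\frac{2K}n\omega+2|F_+|+2|F_-|\le-\Big(\frac{2K}n-4\Big)\omega+4(|d|+|q_+|).\tag{10}$$

*Step 2: all exponents are tolerated.* For the exponent $\gamma=1/s$, we have $Q_\pm=P_\pm(s)\,\mathrm{sig}^s$. Put $\chi=P_-(s)/P_+(s)\le\mu^{-1-s}$ and $v=\chi\xi_+-\xi_-$. Since $v$ has the sign of $d$, (9) gives
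$$\tfrac d{dt}|v|\le-(1-1/\mu)|d|+\epsilon|q_+|+2\omega.$$
If $\ell q_+<0$, then $q_-/q_+>\chi^{-1/s}\ge\mu$, so $|q_+|\le|d|/(\mu-1)$. In all cases, therefore,
$$\tfrac d{dt}|\ell|\le-\epsilon|q_+|+\frac{2\epsilon}{\mu-1}|d|+\omega.$$
Take $\epsilon$ so small that $1-1/\mu-4\epsilon/(\mu-1)\ge\epsilon$, and take $K$ with $\epsilon(2K/n-4)\ge40$. The norm $V=|v|+2|\ell|+\epsilon D/8$ then satisfies
$$\dot V\le-\tfrac\epsilon2(|d|+|q_+|)-\omega.$$
The right side is negative definite, and the conditions on $\epsilon,K$ do not involve $\gamma$.

*Step 3: the law $\phi$ is not tolerated.* By (8), choose $L>0$ with $\max_{[0,1]}Q<L<-Q(1)$. Put $b_1=Q_+(1)$. Choose $t_0\in(0,1)$ and $\theta>0$ so small that $Q<L-2\theta b_1$ on $[-t_0,1]$. With $b_0=Q_+(t_0)$, define
$$W=\max\Big\{\frac{|\xi_+|}{b_1},\ \frac{|\ell|}L,\ \frac{|\ell+\theta\xi_+|}{L-\theta b_0}\Big\}.$$
The quantity $\ell-Q(q_+)=Q_-(q_+)-Q_-(q_-)$ has the sign of $d$. Up to symmetry, the polygon $W=1$ has three closed sides. We first evaluate (9) on them at $\omega=0$.

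- On $\xi_+=b_1$, we have $q_+=1$ and $\ell\ge-L>Q(1)$. Hence $d>0$, and the outward derivative is $d-\epsilon$.
- On $\ell=L$, we have $\xi_+\le-b_0$. The outward derivative is $-\epsilon q_+\ge\epsilon t_0$.
- On $\ell+\theta\xi_+=L-\theta b_0$, we have $q_+\in[-t_0,1]$ and $\ell\ge L-2\theta b_1>Q(q_+)$. Hence $d>0$, and the outward derivative is $\theta d-\epsilon(1+\theta)q_+$.

By compactness, all three derivatives are positive for small $\epsilon$. Fix such an $\epsilon$ that also satisfies Step 2.

Next choose $\delta>0$ so small that they remain positive when $W=1$ and $D\le\delta$. This is possible because $\omega\to0$ uniformly on $\{W\le1\}$ as $D\to0$, and (9) does not involve $K$.

On the compact set $\{W\le1,D=\delta\}$, the function $\omega$ has a positive lower bound. By (10), $D$ strictly decreases near this set once $K$ is large. The set $\{D=0\}$ contains a path from the origin to $\{W=1\}$ within $\{W\le1\}$. Lemma 2, applied to $W$ and $D/\delta$, shows that the origin is not GAS. ∎

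## 5. ERS redesign: the effect of compensation

The redesign in [1] adds a signum or smoothed-signum term. With a constant gain, the resulting function is still a fixed-time law, so Theorem 1 applies. For the signum term, one matrix defeats all gains at once.

**Corollary 1.** Fix $0<\gamma_1<1<\gamma_2$. There are $\lambda\ge1$ and $c_*>0$, depending only on these exponents, with the following property. For any $\varpi\ge0$ and $\kappa_1,\kappa_2>0$, let the law be given on $x>0$ by
$$\varpi+\kappa_1x^{\gamma_1}+\kappa_2x^{\gamma_2}\qquad\text{or}\qquad\varpi+\max\{\kappa_1x^{\gamma_1},\kappa_2x^{\gamma_2}\}.$$
Then every solution of (1) with $B=B_\lambda$ that starts sufficiently far out in the positive orthant satisfies
$$\inf_{t\ge0}\|e(t)\|>c_*(\varpi/\kappa_2)^{1/\gamma_2}.$$

**Proof.** Choose $R>0$ with $\varpi+\kappa_1(3R)^{\gamma_1}=\kappa_2(3R)^{\gamma_2}$. For either law, $\phi(3Rt)/\phi(3R)$ is at least $t^{\gamma_2}/2$ for all $t>0$, and at least $t^{\gamma_1}/2$ for $t\le1$. With $\epsilon=1/24$, condition (3) therefore holds if
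$$\frac\epsilon\lambda\Big(\frac{\epsilon\lambda}{18}\Big)^{\gamma_2}\ge4,\qquad\epsilon^2\lambda\Big(\frac{\epsilon^2}{18\lambda}\Big)^{\gamma_1}\ge4.$$
Both hold for large $\lambda$. The proof of Theorem 1 gives $W\ge2R$, and $3R>(\varpi/\kappa_2)^{1/\gamma_2}$. ∎

This lower bound on the error grows with the compensation gain, although the same matrix tolerates the signum term and each power separately.

The matrices $B_\lambda$ are far from the identity. This is unavoidable, since $\|B-I\|_2<1$ implies diagonal stability. Nevertheless, small weight errors can produce the failure in an ill-conditioned problem. Extend $B_\lambda$ to
$$B'=\begin{pmatrix}B_\lambda&\mathbf 1-B_\lambda\mathbf 1\\0&1\end{pmatrix}.$$
Lemma 1, with a large fourth weight, shows that $B'$ tolerates every exponent. The nonconvergent solutions persist on $e_4=0$. For $M=I+L\mathbf 1\mathbf 1^T$, the corresponding mass matrix is $\hat M=(B')^{-1}+L\mathbf 1\mathbf 1^T$. Its relative error in every entry is $O(1/L)$.

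The obstruction depends on applying the law elementwise. The action $\phi(\|e\|)e/\|e\|$ preserves the orbits of $\dot e=-Be$. Fixed-time designs by such scalar rescaling are known; see [21, Example 1].

## 6. Conclusion

Under mass-matrix mismatch, stability for all constant exponents certifies no elementwise monotone odd fixed-time law in dimension three or more. Among odd increasing homeomorphisms, it certifies only single powers in all dimensions. In the plane, testing the design interval of exponents suffices for double-power laws with $\gamma_2-\gamma_1\le1$, but not for two-phase laws.

Two questions remain open: the largest admissible exponent gap in Theorem 2, and whether the dimension in Theorem 4 can be bounded independently of the law.
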